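# The Price of Pooling: Least Squares with Mixture Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can least squares do worse on a mixture than on every one of its components, and by how much? Suppose that least squares over a convex class has in-sample error at most $\rho$, in units of the noise variance, with $n$ samples from any one of $m$ covariate distributions. Suppose also that these distributions lie within total variation distance $\gamma$ of their mixture. We show that the largest possible error with $n$ samples from the mixture is, up to absolute constants,
$$\rho+\min\{1,n\gamma\}^2\sqrt\rho+\min\{\gamma,\sqrt{m\gamma\rho}\}.$$
Thus pooling two distributions can replace a rate by its square root, already at $\gamma=1/n$. This happens although the minimax risk and the critical radius, which bound the error from below and above, stay within a constant factor of their component bounds. We also determine the price of pooling for bounded classes. Finally, we show that norm-constrained linear regression attains the worst case for two components.

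## I. Introduction

Training data is often gathered from several sub-populations and then fitted with one model. Vardhan, Ghosh and Mazumdar [1] ask when such data may be treated as homogeneous. They consider a mixture $\tilde{\mathcal D}=\sum_{j=1}^m a_j\mathcal D_j$ and measure its heterogeneity as follows.

**Definition I.1** ($\gamma$-heterogeneous mixture [1]). The mixture is $\gamma$-heterogeneous if $\|\mathcal D_j-\tilde{\mathcal D}\|_{TV}\le\gamma$ for all $j\in[m]$.

For linear, Lipschitz, convex-Lipschitz and Hölder regression, they conclude that least squares retains the homogeneous rate $\rho$ when $\gamma\lesssim\sqrt\rho$. Their argument compares a critical radius for the mixture with a minimax lower bound for a component. For a general convex class these two quantities can be far apart. We therefore compare the errors of least squares directly.

Let $\mathcal F$ be a nonempty convex class of real functions on a standard Borel space $\mathcal X$. We observe $y_i=f^*(x_i)+u_i$, where $f^*\in\mathcal F$ and the noise is i.i.d. Gaussian and independent of the covariates. After rescaling, $u\sim\mathcal N(0,I_n)$. All sub-populations share the same $f^*$, so there is no model mismatch.

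For a design $S=(x_1,\dots,x_n)$, let $K_S\subseteq\mathbb R^n$ be the closure of $\{(f(x_i))_{i\le n}:f\in\mathcal F\}$. The least squares fit is the Euclidean projection $\Pi_{K_S}(y)$. For a closed convex set $K$, the worst-case least squares risk and the minimax risk are
$$\mathsf L(K)=\sup_{\theta\in K}\mathbb E\|\Pi_K(\theta+u)-\theta\|^2,\qquad \mathsf M(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E\|\hat\theta(\theta+u)-\theta\|^2.$$
We write $\mathsf L(S)=\mathsf L(K_S)$. The *in-sample error* under a covariate distribution $P$ is
$$\mathsf L_n(P)=\tfrac1n\,\mathbb E_{S\sim P^n}\mathsf L(S).$$
We define $\mathsf M(S)$ and $\mathsf M_n(P)$ in the same way. As in fixed-design theory, the worst case over $f^*$ is taken conditionally on the design. Section IV also treats the other order.

Our question is: *if $\mathsf L_n(\mathcal D_j)\le\rho$ for every $j$, how large can $\mathsf L_n(\tilde{\mathcal D})$ be?*

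### A. Summary of Contributions

**Complexity with mixtures.** In Section II we show that mixing a bounded number of components costs only a constant factor in the minimax risk and the critical radius, whatever the value of $\gamma$. The main tool bounds the complexity of any part of a design by the minimax risk of the whole design.

**The price of pooling.** In Section III we answer the question up to absolute constants, simultaneously in $n,m,\gamma$ and $\rho$. Least squares retains the rate $\rho$ for all convex classes exactly when $\gamma\lesssim\rho^{1/4}/n$. For classes bounded by the noise level, the exact condition is $\gamma\lesssim\rho$.

**Norm-constrained hyperplanes.** In Section IV we show that the class $\{\langle w,\cdot\rangle:\|w\|\le1\}$ already attains the two-component price for every $\gamma$ and $\rho$.

### B. Other related work

Least squares can be suboptimal on a single design [3]. Zhang [4] and Chatterjee [5] give convex sets in $\mathbb R^n$ with $\mathsf M\lesssim1$ and $\mathsf L\gtrsim\sqrt n$. Our lower bounds use their mechanism, in which the estimator accepts bias in one direction to fit noise in many others. We add a construction that activates this mechanism for a mixture but for none of its nearly identical components.

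Neykov [6] characterizes $\mathsf M$ by local entropy. Prasadan and Neykov [7, Cor. 2.12] prove $\mathsf L\lesssim\sqrt{n\mathsf M}$ up to logarithms; see [8] for related recent work. These results concern one design. Even when combined with our minimax bound for mixtures, that inequality gives only $\sqrt{\rho+\min\{\gamma,m\rho\}}$. For large $m$ and $\gamma=\sqrt\rho$ this is of order $\rho^{1/4}$, whereas the true price is $\rho^{1/2}$.

Al-Ghattas [9] finds risk reversals when the constraint set changes. Ma, Pathak and Wainwright [10] show that norm-constrained kernel regression can be suboptimal when training and test distributions differ. Pooling has also been studied for multitask classification [11] and ridge regression [12], [13]. We know of no earlier determination of the worst error on a mixture in terms of the errors on its components.

Offset complexities come from [14]. Proposition II.1(a) is close to Mourtada's comparison theorem [15] and especially to the Gaussian codimension calculus of [16]. We prove it for completeness and claim no novelty for it. Parts (b) and (c) adapt Ruzsa's covering argument [17], whose metric entropy form appears in [18], and use the classical idea of estimating over a net.

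*Notation.* The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The Euclidean norm is $\|\cdot\|$, and its closed unit ball is $B$. We write $T\subseteq S$ when $T$ is a subsequence of $S$. All functions of the design that we integrate are assumed measurable. Throughout,
$$\kappa=\min\{1,n\gamma\}^2.$$

## II. Complexity with Mixture Data

Put $\Psi_u(v)=2\langle u,v\rangle-\|v\|^2$. The *offset Gaussian complexity* of $K\subseteq\mathbb R^n$ is
$$\mathsf G(K)=\sup_{\theta\in K}\mathbb E\sup_{v\in K-\theta}\Psi_u(v)=n-\inf_{\theta\in K}\mathbb E\,\mathrm{dist}(\theta+u,K)^2. \tag{1}$$
Define $\mathsf G(S)$ and $\mathsf G_n(P)$ as before. Up to constant factors and an additive $1/n$, the quantity $\mathsf G(S)/n$ is the worst-case squared critical radius of [2, Ch. 13]. We use this standard fact only for interpretation.

The least squares error $\hat v=\Pi_K(\theta+u)-\theta$ maximizes $\Psi_u$ over $K-\theta$ and satisfies $\|\hat v\|^2\le\langle u,\hat v\rangle$. Hence, at every $\theta\in K$,
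$$\mathbb E\|\hat v\|^2\le\mathbb E\Psi_u(\hat v)\le\min\Big\{n,\ 2\sqrt{n\,\mathbb E\|\hat v\|^2}\Big\}. \tag{2}$$
In particular, $\mathsf M\le\mathsf L\le\mathsf G\le n$. Since $K_S\subseteq K_T\times K_{S\setminus T}$, we also have
$$\mathsf M(S)\le\mathsf M(T)+\mathsf M(S\setminus T),\qquad \mathsf G(S)\le\mathsf G(T)+\mathsf G(S\setminus T). \tag{3}$$

A mixture sample consists of parts of component samples, so we need to know the effect of deleting design points. This is not obvious, because a deleted point may have separated functions that are otherwise hard to distinguish. Convexity controls the effect.

**Proposition II.1.** *For every convex class and all $T\subseteq S$:*

*(a) $\mathsf G(T)\le\mathsf G(S)$;*

*(b) $\mathsf M(T)\lesssim1+\mathsf M(S)$;*

*(c) $\mathsf G(T)\lesssim\sqrt{|T|\,(1+\mathsf M(S))}$.*

**Theorem II.2.** *For every convex class, all distributions $P,Q$ and every mixture,*
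$$\mathsf G_n(P)\le\mathsf G_n(Q)+\|P-Q\|_{TV},\qquad \mathsf G_n(\tilde{\mathcal D})\le\sum_{j=1}^m\mathsf G_n(\mathcal D_j). \tag{4}$$
*If the mixture is $\gamma$-heterogeneous and $\mathsf M_n(\mathcal D_j)\le\rho$ for all $j$, where $\rho\ge1/n$, then*
$$\mathsf M_n(\tilde{\mathcal D})\lesssim\rho+\min\{\gamma,m\rho\}, \tag{5}$$
$$\mathsf G_n(\tilde{\mathcal D})\lesssim\sqrt\rho+\min\{\gamma,\sqrt{m\gamma\rho}\}. \tag{6}$$

All proofs are in the appendices.

*Remark II.3.* Proposition III.1 of [1] states that mixing increases the local Gaussian complexity at radius $\delta$ by at most $2\delta\gamma$, at unit noise. This does not hold in general.

To see this, let $\mathcal F$ consist of all Borel functions on $[0,1]$ that vanish at $0$. Mix $\mathcal D_1=\delta_0$ and $\mathcal D_2=(1-2\gamma)\delta_0+2\gamma\,\mathrm{Unif}[0,1]$ equally. The local complexity is zero under $\mathcal D_1$. Under the mixture it tends to $\delta\sqrt\gamma$ as $n\to\infty$, which exceeds $2\delta\gamma$ for $0<\gamma<1/4$. The rates for the four classes in [1] are unaffected, since their standard upper bounds hold for every design.

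## III. Statistical Rates of Pooled Least Squares

Fix $n,m\ge2$, $\gamma\in[0,1]$ and $\rho\in[2/n,1]$. Let $\mathcal E(n,m,\gamma,\rho)$ be the supremum of $\mathsf L_n(\tilde{\mathcal D})$ over all convex classes and all $\gamma$-heterogeneous $m$-component mixtures with $\max_j\mathsf L_n(\mathcal D_j)\le\rho$. Let $\mathcal E_{\rm bd}$ be the same supremum over classes with $|f|\le1$ for all $f\in\mathcal F$.

**Theorem III.1** (Price of pooling).
$$\mathcal E(n,m,\gamma,\rho)\asymp\rho+\min\{1,n\gamma\}^2\sqrt\rho+\min\{\gamma,\sqrt{m\gamma\rho}\}, \tag{7}$$
$$\mathcal E_{\rm bd}(n,m,\gamma,\rho)\asymp\rho+\min\{\gamma,\sqrt{(1+m\gamma)\rho}\}. \tag{8}$$
*The lower bounds hold with equal mixture weights and at the single regression function $f^*=0$.*

Comparing each term with $\rho$ gives the range in which a mixture may be treated as homogeneous.

**Corollary III.2.** *Along any sequence of parameters with $\rho\to0$,*
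$$\mathcal E=O(\rho)\iff\gamma=O(\rho^{1/4}/n),\qquad\quad \mathcal E_{\rm bd}=O(\rho)\iff\gamma=O(\rho).$$

**Discussion.** Take $m=2$ and $\gamma\ge1/n$. The error of least squares on the mixture can be of order $\sqrt\rho$, and it cannot be of larger order. By (5), another estimator still achieves $O(\rho)$, without knowing which component produced each point. The loss is therefore caused by the estimator. By (4), a comparison of critical radii cannot detect it.

Below $\gamma=1/n$ the price is quadratic in $n\gamma$. The linear term cancels because $\tilde{\mathcal D}$ is the average of its components. For $\gamma\ge1/n$, the number of components matters only once it exceeds $1/\gamma$.

### A. Special Cases

The next two examples use two equally weighted components.

*Linear $\ell_2$-regularized class.* Let $\mathcal F_{\rm ball}=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$ on $\mathbb R^d$. With covariates in the unit ball, this is Case I of [1].

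**Proposition III.3.** *For all large $n$ and $d=8n^3+2$, there are $\mathcal D_1,\mathcal D_2$ on the unit ball for which $\mathcal F_{\rm ball}$ has $\mathsf L_n(\mathcal D_j)\le5/n$ and $\mathsf L_n(\tilde{\mathcal D})\gtrsim n^{-1/2}$.*

*A problem that does not depend on $n$.* Fix $\alpha\in(0,1)$. On $\mathcal X=\{z\}\sqcup[0,1]$, let $\mathcal F_\alpha$ consist of the functions with $0\le f(z)\le1$ and $\sum_{x\in[0,1]}f(x)^2\le f(z)^{2\alpha}$. This class is convex and bounded. Take $\mathcal D_1=\delta_z$ and $\mathcal D_2=\mathrm{Unif}[0,1]$.

**Proposition III.4.** *For all large $n$, the class $\mathcal F_\alpha$ has $\mathsf L_n(\mathcal D_j)\le4/n$ and $\mathsf L_n(\tilde{\mathcal D})\ge c_\alpha n^{-1/(2-\alpha)}$, where $c_\alpha>0$.*

## IV. Norm-Constrained Hyperplanes

We now take a closer look at two components and symmetric classes, meaning $\mathcal F=-\mathcal F$. Here we can also treat the risk in which $f^*$ is fixed before the design is drawn:
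$$\bar{\mathsf L}_n(P)=\sup_{f^*\in\mathcal F}\mathbb E\,\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f^*(x_i)\big)^2\le\mathsf L_n(P),$$
where $\hat f(x_i)$ are the least squares fitted values.

**Theorem IV.1.** *Let $m=2$, and let $n,\gamma,\rho$ be as in Section III.*

*(a) For every symmetric convex class and every $\gamma$-heterogeneous mixture with $\max_j\bar{\mathsf L}_n(\mathcal D_j)\le\rho$, we have $\bar{\mathsf L}_n(\tilde{\mathcal D})\lesssim\rho+\kappa\sqrt\rho$.*

*(b) For $\mathcal F_{\rm ball}$ with $d=8n^3+2$, there is a finitely supported $\gamma$-heterogeneous mixture with $\max_j\mathsf L_n(\mathcal D_j)\le\rho$ and $\bar{\mathsf L}_n(\tilde{\mathcal D})\gtrsim\rho+\kappa\sqrt\rho$.*

In (b), each component has one rare covariate of large norm, and the two rare covariates are nearly parallel. Either one alone is harmless. Once both are observed, least squares becomes biased in the direction of their difference.

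*Remark IV.2.* For non-symmetric classes we do not determine the price in terms of $\bar{\mathsf L}_n$. We also make no claim about out-of-sample error.

## References

[1] H. Vardhan, A. Ghosh and A. Mazumdar, "Learning and generalization with mixture data," arXiv:2504.20651, 2025.

[2] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge Univ. Press, 2019.

[3] L. Birgé and P. Massart, "Rates of convergence for minimum contrast estimators," *Probab. Theory Related Fields*, vol. 97, 1993.

[4] L. Zhang, "Nearly optimal minimax estimator for high-dimensional sparse linear regression," *Ann. Statist.*, vol. 41, 2013.

[5] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, vol. 42, 2014.

[6] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[7] A. Prasadan and M. Neykov, "Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint," arXiv:2406.05911, 2024.

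[8] R. Pathak and N. Zhivotovskiy, "Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes," arXiv:2603.02714, 2026.

[9] O. Al-Ghattas, "Risk reversal for least squares estimators under nested convex constraints," arXiv:2601.16041, 2026.

[10] C. Ma, R. Pathak and M. J. Wainwright, "Optimally tackling covariate shift in RKHS-based nonparametric regression," *Ann. Statist.*, vol. 51, 2023.

[11] S. Hanneke and S. Kpotufe, "A no-free-lunch theorem for multitask learning," *Ann. Statist.*, vol. 50, 2022.

[12] M. Ramchandran and R. Mukherjee, "Pooling versus ensembling for ridge regression under covariate shift," arXiv:2608.01641, 2026.

[13] D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli, "When do data mixtures improve scaling laws? Insights from high-dimensional regression," arXiv:2609.38011, 2026.

[14] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

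[15] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[16] "Convex-order minorants and Gaussian correlation inequalities," arXiv:2612.29273, 2026.

[17] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[18] T. Tao, "Product set estimates for non-commutative groups," *Combinatorica*, vol. 28, 2008.

## Appendix A. Proofs for Complexity with Mixture Data

Let $\mathrm{pr}$ denote the projection onto the coordinates in $T$, and put $K=K_S$. Then $K_T$ is the closure of $\mathrm{pr}\,K$.

### A. Proof of Proposition II.1(a)

It suffices to delete the last coordinate. We may also assume that $K$ is compact. Indeed, $\mathsf G$ is monotone under inclusion. Moreover, (1), continuity in $\theta$ and dominated convergence give $\mathsf G(\mathrm{pr}(K\cap tB))\to\mathsf G(K_T)$ as $t\to\infty$.

Let $A_s=\mathrm{diag}(1,\dots,1,s)$ and $g(s)=\mathsf G(A_sK)$. Then $g(0)=\mathsf G(T)$ and $g(1)=\mathsf G(S)$. For a measurable $K$-valued map $X=X(u)$, put
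$$J_s(X)=2\,\mathbb E\langle u,A_sX\rangle-\mathbb E\|A_s(X-\mathbb EX)\|^2.$$
The mean $\mathbb EX$ lies in $K$ and is the best center for a given $X$. Hence $g(s)=\sup_XJ_s(X)$. In particular, $g$ is Lipschitz on $[0,1]$.

For $s>0$, take a maximizing $\theta$ in (1) for the set $A_sK$. Let $Y=\Pi_{A_sK}(\theta+u)$, so that $X=A_s^{-1}Y$ maximizes $J_s$. Wherever $g$ is differentiable,
$$g'(s)=\partial_sJ_s(X)=\tfrac2s\big(\mathbb E[u_nY_n]-\operatorname{Var}Y_n\big).$$
A projection onto a convex set is the 1-Lipschitz gradient of a convex function. Its Jacobian $W$ is therefore symmetric with $0\preceq W\preceq I$ almost everywhere. The Gaussian Poincaré inequality and integration by parts give
$$\operatorname{Var}Y_n\le\mathbb E(W^2)_{nn}\le\mathbb EW_{nn}=\mathbb E[u_nY_n].$$
Thus $g'\ge0$ almost everywhere, and $g(0)\le g(1)$. ∎

### B. Proof of Proposition II.1(b) and (c)

Call a set $t$-separated if its pairwise distances exceed $t$. Let $\mathrm{Pack}(A,t)$ be the largest size of a $t$-separated subset of $A$. Let $\mathrm{Cov}(A,t)$ be the least number of closed $t$-balls that cover $A$. Then
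$$\mathrm{Pack}(A,2t)\le\mathrm{Cov}(A,t)\le\mathrm{Pack}(A,t).$$
Put $\mu=1+\mathsf M(K)$ and $\epsilon=\sqrt{8\mu}$.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, for all $R\ge64\epsilon$ and all $\theta$,*
$$\mathrm{Pack}\big(K_T\cap(\theta+RB),R/2\big)\le e^{C_0\mu}.$$

*Proof.* Let $V$ be an $R/2$-separated subset of $K_T\cap(\theta+RB)$. After a small perturbation, $V$ lies in $\mathrm{pr}\,K$, remains $R/2$-separated, and has diameter at most $5R/2$. Replace $K$ by the convex hull of one preimage of each point of $V$. Now $K$ is compact, and $\mathsf M(K)\le\mu$ still holds.

*Step 1: Packing numbers of $K$ grow slowly.* Suppose that $W\subseteq K$ is $\epsilon$-separated, has at least two points, and lies in a ball of radius $97\epsilon$. Fano's inequality [2, Ch. 15] gives
$$\frac{\epsilon^2}8\ge\mathsf M(K)\ge\frac{\epsilon^2}4\Big(1-\frac{(97\epsilon)^2/2+\log2}{\log|W|}\Big).$$
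Hence $\log|W|\le C_1\mu$ for an absolute constant $C_1$. It follows that
$$\mathrm{Pack}(K,\epsilon)\le e^{C_1\mu}\,\mathrm{Pack}(K,97\epsilon). \tag{9}$$

*Step 2: An inclusion that survives projection.* Let $\eta=1/96$, so that $97\eta=1+\eta$. Choose $\Lambda\subseteq K$ of maximal size such that the sets $\lambda+\eta K$, $\lambda\in\Lambda$, have pairwise distances greater than $(1+\eta)\epsilon$.

If $\Gamma\subseteq K$ is $97\epsilon$-separated, then $\Lambda+\eta\Gamma$ consists of $|\Lambda||\Gamma|$ points and is $(1+\eta)\epsilon$-separated. By convexity it lies in $(1+\eta)K$. So $|\Lambda||\Gamma|\le\mathrm{Pack}(K,\epsilon)$, and (9) gives $|\Lambda|\le e^{C_1\mu}$.

By maximality, $K\subseteq\Lambda+\eta(K-K)+2\epsilon B$. Take differences and project. The symmetric convex set $Z=\mathrm{pr}(K-K)$ then satisfies
$$Z\subseteq\Lambda'+2\eta Z+4\epsilon B,\qquad|\Lambda'|\le e^{2C_1\mu}.$$
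Since $2\eta\cdot3R+4\epsilon\le R/8$, we obtain
$$\mathrm{Cov}(Z,R/8)\le e^{2C_1\mu}\,\mathrm{Pack}(Z,3R). \tag{10}$$

*Step 3: Counting $V$.* Fix $v_0\in V$, and let $\Gamma'$ be a largest $3R$-separated subset of $Z$. The set $(V-v_0)+\Gamma'$ lies in $2Z$, has $|V||\Gamma'|$ points, and is $R/2$-separated. Therefore
$$|V|\,\mathrm{Pack}(Z,3R)\le\mathrm{Pack}(Z,R/4)\le\mathrm{Cov}(Z,R/8).$$
By (10), $|V|\le e^{2C_1\mu}$. ∎

Now take $R=C_2\sqrt\mu\ge64\epsilon$, and let $\mathcal W$ be a maximal $R$-separated subset of $K_T$. Fix $\theta\in K_T$. Applying the lemma $j+1$ times covers $K_T\cap(\theta+2^jRB)$ by at most $e^{C_0\mu(j+1)}$ balls of radius $R/2$. Each such ball contains at most one point of $\mathcal W$.

Define
$$\Xi=\sup_{w\in\mathcal W}\big\{2\langle u,w-\theta\rangle-\tfrac12\|w-\theta\|^2\big\}.$$
If the absolute constant $C_2$ is large enough, then
$$\mathbb Ee^{\Xi/8}\le\sum_{w\in\mathcal W}e^{-\|w-\theta\|^2/32}\le e^{C_0\mu}+\sum_{j\ge1}e^{C_0\mu(j+1)-4^{j-1}R^2/32}\le e^{C_0\mu}+1.$$
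Jensen's inequality gives $\mathbb E\,\Xi\lesssim\mu$.

For (b), let $\hat w$ be a point of $\mathcal W$ nearest to $\theta+u$. Choose $w_0\in\mathcal W$ with $\|w_0-\theta\|\le R$. Since $\Psi_u(\hat w-\theta)\ge\Psi_u(w_0-\theta)$,
$$\tfrac12\|\hat w-\theta\|^2\le\Xi-\Psi_u(w_0-\theta).$$
The right side has expectation at most $\mathbb E\,\Xi+R^2\lesssim\mu$.

For (c), given $z\in K_T$, choose $w\in\mathcal W$ with $\|z-w\|\le R$. Then $\|z-\theta\|^2\ge\frac12\|w-\theta\|^2-R^2$, so
$$\Psi_u(z-\theta)\le\Xi+2R\|u\|+R^2.$$
Hence $\mathsf G(T)\lesssim\mu+\sqrt{|T|\mu}$. This proves (c) when $\mu\le|T|$. Otherwise use $\mathsf G(T)\le|T|$. ∎

### C. Proof of Theorem II.2

Couple $S\sim P^n$ and $S'\sim Q^n$ maximally in each coordinate, and let $T$ be their common part. By (3) and Proposition II.1(a), $\mathsf G(S)\le\mathsf G(S')+|S\setminus T|$. Taking expectations gives the first bound in (4).

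Next draw $S\sim\tilde{\mathcal D}^n$ together with its component labels. Form $S^j\sim\mathcal D_j^n$ by keeping the points with label $j$ and redrawing the others from $\mathcal D_j$. Splitting $S$ by label gives $\mathsf G(S)\le\sum_j\mathsf G(S^j)$, which proves the second bound.

For the remaining bounds, also couple $S$ maximally with $S^0\sim\mathcal D_1^n$. Let $T_0$ be their common part, and split $S\setminus T_0$ by label into $T_1,\dots,T_m$. For $0\le j\le m$ we have
$$T_j\subseteq S^j,\qquad\mathbb E[1+\mathsf M(S^j)]\le2n\rho.$$
Moreover, $\sum_{j\ge1}\mathbb E|T_j|\le n\gamma$.

Proposition II.1(b) gives $\mathbb E\,\mathsf M(T_j)\lesssim\min\{\mathbb E|T_j|,n\rho\}$. Summing with (3) proves (5). Proposition II.1(c) and Cauchy–Schwarz give
$$\mathbb E\,\mathsf G(T_j)\lesssim\min\Big\{\mathbb E|T_j|,\sqrt{n\rho\,\mathbb E|T_j|}\Big\}.$$
Since $|T_0|\le n$ and $\sum_{j\ge1}\sqrt{\mathbb E|T_j|}\le\sqrt{mn\gamma}$, summing proves (6). ∎

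## Appendix B. Proofs for Pooled Least Squares

### A. Proof of Theorem III.1: upper bounds

Since $\mathsf M\le\mathsf L\le\mathsf G$, inequality (6) proves the upper bound in (7) when $n\gamma\ge1$. For smaller $\gamma$ we use a cancellation.

**Lemma B.1.** *Let $n\gamma\le1$, and let $\ell$ be a function of the design with $0\le\ell(S)\le\mathsf G(S)$. Then*
$$\mathbb E_{\tilde{\mathcal D}^n}\ell\le\sum_ja_j\mathbb E_{\mathcal D_j^n}\ell+2(n\gamma)^2\Big(3+n\max_j\mathsf G_n(\mathcal D_j)\Big).$$

*Proof.* Put $\Delta_j=\mathcal D_j-\tilde{\mathcal D}$ and $P_{j,t}=\tilde{\mathcal D}+t\Delta_j$ for $t\in[0,1]$. The function $\psi_j(t)=\mathbb E_{P_{j,t}^n}\ell$ is a polynomial in $t$. Its derivative at zero is linear in $\Delta_j$, so $\sum_ja_j\psi_j'(0)=0$.

The second derivative is a sum of $n(n-1)$ integrals. In each, two coordinates are integrated against $\Delta_j$, and $|\Delta_j|(\mathcal X)\le2\gamma$. The other coordinates form $S'\sim P_{j,t}^{n-2}$. By (3), $\ell(S)\le2+\mathsf G(S')$. By Proposition II.1(a) and (4),
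$$\mathbb E\,\mathsf G(S')\le n\mathsf G_n(P_{j,t})\le n\mathsf G_n(\mathcal D_j)+1.$$
Thus $|\psi_j''|\le4(n\gamma)^2(3+n\mathsf G_n(\mathcal D_j))$. Apply Taylor's formula and average over $j$. ∎

Take $\ell=\mathsf L$. By (2) and Jensen's inequality, $\mathsf G_n(\mathcal D_j)\le2\sqrt\rho$. Since $1/n\le\sqrt\rho$, the lemma gives $\mathsf L_n(\tilde{\mathcal D})\lesssim\rho+\kappa\sqrt\rho$. This completes the upper bound in (7).

Now suppose that $|f|\le1$ on $\mathcal F$. Let two designs $S,S'$ agree on $T$, and put $q=n-|T|$. Fix $f^*$, and let $\hat\theta^S,\hat\theta^{S'},\hat\theta^T$ be the three fits, with the same noise on $T$.

By compactness, $\hat\theta^T$ extends to a point of $K_S$. The projection inequality on $T$, followed by a comparison of $\hat\theta^S$ with this extension, gives
$$\|\hat\theta^S_T-\hat\theta^T\|^2\le\|y_T-\hat\theta^S_T\|^2-\|y_T-\hat\theta^T\|^2\le\sum_{i\notin T}(|u_i|+2)^2.$$
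The last sum has expectation at most $9q$. The same bound holds for $S'$, and the squared error outside $T$ is at most $4q$. Hence
$$\mathsf L(S)\le4q+3\big(9q+9q+\mathsf L(S')\big).$$
A maximal coupling now gives $\mathsf L_n(\tilde{\mathcal D})\le3\rho+58\gamma$. Together with (6), this proves the upper bound in (8). ∎

### B. Two lemmas for the lower bounds

The first lemma isolates the mechanism of [4], [5]: fitting noise on the coordinates $J$ requires an error on the coordinates $I$.

**Lemma B.2.** *Let $K\subseteq\mathbb R^I\times\mathbb R^J$ be closed and convex with $0\in K$. Suppose that $\{v_I:v\in K\}$ spans at most two dimensions. Let $\omega\ge16$, $b>0$ and $\alpha\in(0,1]$ satisfy the following conditions.*

*(i) There are $v^0\in\mathbb R^I$ and $c\in[0,1]^J$, with $\|v^0\|^2\le\omega/8$ and $\sum_ic_i=\omega$, such that $(v^0,(\pm c_i)_{i\in J})\in K$ for all choices of signs.*

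*(ii) There is $H(u)\ge0$ with $\mathbb EH^2\le\omega^2$ such that $\langle u_J,v_J\rangle\le(\|v_I\|/b)^\alpha H(u)$ for all $u$ and all $v\in K$.*

*Then $\mathbb E\|\Pi_K(u)\|^2\ge64^{-1/\alpha}b^2$.*

*Proof.* Let $\hat v=\Pi_K(u)$. Matching the signs in (i) to those of $u_J$ gives
$$\mathbb E\Psi_u(\hat v)\ge\big(2\sqrt{2/\pi}-1\big)\omega-\|v^0\|^2\ge\omega/2-\|v^0\|^2. \tag{11}$$
This is at least $3\omega/8$.

The coordinates in $I$ contribute to $\Psi_u$ at most the squared norm of a fixed projection of $u$ of rank at most two. By (ii), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\Psi_u(\hat v)\le2+2\omega\big(\mathbb E\|\hat v\|^2/b^2\big)^{\alpha/2}.$$
Since $2\le\omega/8$, we get $(\mathbb E\|\hat v\|^2/b^2)^{\alpha/2}\ge1/8$. ∎

**Lemma B.3.** *Let $n\ge4$, $0<\gamma\le1/2$ and $\nu=\max\{1,n\gamma\}$. Suppose that two points have probabilities $p_1,p_2\in[\gamma/6,\gamma/3]$ with $p_1+p_2=\gamma/2$. With probability $\gtrsim\kappa$, their counts in $n$ draws satisfy*
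$$\nu/96\le N_1,N_2\le\nu,\qquad N_1+N_2\le n/2. \tag{12}$$

*Proof.* If $n\gamma\ge96$, Chebyshev's inequality puts both counts in $[n\gamma/12,n\gamma/2]$ with probability at least $1/2$. Otherwise the event $N_1=N_2=1$ has probability $n(n-1)p_1p_2(1-\gamma/2)^{n-2}\gtrsim(n\gamma)^2$. Each of these events implies (12) in its case. ∎

### C. Proof of Theorem III.1: lower bounds

Halving $\gamma$ changes the right sides of (7) and (8) only by constant factors, so assume $\gamma\le1/2$. Put
$$r=\sqrt{n\rho}/4\ge1/3,\qquad\phi(x)=\min\{x,r\sqrt x\},$$
$$\Omega=\phi(n)+m\,\phi(n\gamma/m)\asymp n\big(\sqrt\rho+\min\{\gamma,\sqrt{m\gamma\rho}\}\big).$$

*The class.* Let $\mathcal X$ consist of two points $z_1,z_2$ and disjoint unit intervals $X_0,\dots,X_m$. Let $U_l$ be the uniform distribution on $X_l$. For a height $h>0$ chosen below, put
$$\tau(f)=\min\{1,(f(z_1)+f(z_2))/h\}.$$
Let $\mathcal F$ consist of the functions with $f(z_1),f(z_2)\in[0,h]$ and
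$$\sup_{x\in X_l}|f(x)|\le\tau(f),\qquad\Big(\sum_{x\in X_l}f(x)^2\Big)^{1/2}\le r\,\tau(f)\qquad(0\le l\le m).$$
This class is convex because $\tau$ is concave. It is bounded by 1 if $h\le1$.

*The term $\rho$.* Take every component equal to $U_0$. Almost surely $K_S=rB\cap[-1,1]^n$, so $\mathsf L(S)\le4r^2\le n\rho$. At $f^*=0$, sign matching as in (11), with $c_i=r/\sqrt n$, gives $\mathbb E\Psi_u(\hat v)\ge r\sqrt n/2$. By (2), $\mathbb E\|\hat v\|^2\ge r^2/16$.

Thus both suprema are $\gtrsim\rho$. This finishes the proof if $\gamma=0$ or if $\Omega$ is below an absolute constant. From now on, assume that $\gamma>0$ and that $\Omega$ is large. Since $\Omega\le2n$, we then have $n\ge4$.

*The components.* Give equal weights to
$$\mathcal D_j=(1-\gamma)U_0+\tfrac\gamma2U_j+\tfrac\gamma2\delta_{z_{s(j)}},$$
where $s(j)=1$ for odd $j$ and $s(j)=2$ for even $j$. The mixture is $\gamma$-heterogeneous, and the points $z_1,z_2$ satisfy the hypothesis of Lemma B.3.

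Under $\mathcal D_j$, one of $z_1,z_2$ is never observed. Setting $f=h$ there makes $\tau(f)=1$ without changing any fitted value. Therefore $K_S$ is almost surely the product of a segment, possibly absent, and two sets of diameter at most $2r$. Projection acts separately on the factors, so
$$\mathsf L(S)\le1+8r^2\le n\rho.$$

*A mixture sample.* Condition on the positions at which $z_1,z_2$ occur, and suppose that (12) holds. At least $n/2$ points remain. They independently fall in $X_0$ with probability at least $1/2$, and in each other $X_l$ with probability at least $\gamma/(2m)$. Let $n_l$ be the count in $X_l$, and put $\omega=\sum_l\phi(n_l)$.

Every binomial variable $Y$ satisfies $\mathbb E\phi(Y)\gtrsim\phi(\mathbb EY)$. For $\mathbb EY\le8$, this follows from $\phi(1)\ge1/3$ and $\Pr(Y\ge1)\gtrsim\mathbb EY$. For $\mathbb EY>8$, it follows from $\Pr(Y\ge\mathbb EY/2)\ge1/2$. Hence $\mathbb E\omega\ge2c_0\Omega$ for an absolute constant $c_0>0$.

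Deleting one point decreases $\omega$ by an amount in $[0,1]$. By concavity of $\phi$, these amounts sum to at most $\omega$. The Efron–Stein inequality therefore gives $\operatorname{Var}\omega\le\mathbb E\omega$. Since $\Omega$ is large, Chebyshev's inequality gives
$$\omega\ge c_0\Omega\ge16 \tag{13}$$
with conditional probability at least $1/2$. So (12) and (13) hold together with probability $\gtrsim\kappa$.

*The error on such a sample.* Suppose that $h^2\le c_0\Omega/(8\nu)$, and put $N=\min\{N_1,N_2\}$. Let $I$ index the copies of $z_1,z_2$. Let $J$ index the remaining points, which are almost surely distinct. We verify Lemma B.2 at $f^*=0$.

For (i), set $f=h$ at the less frequent of $z_1,z_2$ and $f=0$ at the other. Take $c_i=\phi(n_l)/n_l$ for $x_i\in X_l$. All sign patterns are feasible, and $\|v^0\|^2=Nh^2\le\omega/8$.

For (ii), the vector $v$ of values of any $f\in\mathcal F$ satisfies
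$$\|v_I\|^2\ge\tfrac12Nh^2\tau(f)^2,\qquad\langle u_J,v_J\rangle\le\tau(f)H,\qquad H=\sum_l\min\{\sqrt{n_l},r\}\,\|u_{(l)}\|,$$
where $u_{(l)}$ is the noise at the points in $X_l$. Minkowski's inequality gives $\mathbb EH^2\le\omega^2$. Thus (ii) holds with $\alpha=1$ and $b^2=Nh^2/2$.

The conditional risk is therefore at least $Nh^2/128\gtrsim\nu h^2$, and so
$$\mathsf L_n(\tilde{\mathcal D})\gtrsim\kappa\nu h^2/n.$$

*Choosing the height.* The choice $h^2=c_0\Omega/(8\nu)$ gives $\mathcal E\gtrsim\kappa\Omega/n$. The choice $h^2=\min\{1,c_0\Omega/(8\nu)\}$ gives $\mathcal E_{\rm bd}\gtrsim\kappa\min\{\nu,\Omega\}/n$.

For $n\gamma\ge1$, these bounds and the term $\rho$ give (7) and (8). For $n\gamma<1$, the last terms of (7) and (8) are at most $\gamma\le\rho$, while $\kappa\Omega/n\gtrsim\kappa\sqrt\rho$. ∎

### D. Proof of Proposition III.3

Let $\mathcal D_1=\delta_{he_2}$ with $h^2=1/(16\sqrt n)$, and let $\mathcal D_2$ be uniform on $\{e_3,\dots,e_d\}$. Some vector among $e_3,\dots,e_d$ is repeated with probability at most $1/(16n)$. Since $\mathsf L(S)\le n$, this event contributes at most $1/16$ to $\mathbb E\,\mathsf L(S)$. Outside it, the component sets are a segment and a unit ball, with risks at most 1 and 4.

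Under the mixture, let $I$ index the copies of $he_2$ and $J$ the other points. With probability at least $1/2$, we have $|I|,|J|\ge n/4$ and no repetition in $J$. Take the true parameter $w^*=e_2$, and put $\tau=1-w_2$. The error vector $v$ of a feasible $w$ satisfies
$$\|v_I\|=h\tau\sqrt{|I|},\qquad\|v_J\|\le\sqrt{2\tau}.$$
Apply Lemma B.2 to the set of error vectors, with
$$\alpha=\tfrac12,\qquad b=\tfrac12h\sqrt{|I|},\qquad H=\|u_J\|,\qquad\omega=\sqrt{|J|}.$$
Condition (i) holds with $w=|J|^{-1/2}\sum_{i\in J}\pm x_i$, because $|I|h^2\le\omega/8$. The conditional risk is $\gtrsim b^2\gtrsim\sqrt n$. ∎

### E. Proof of Proposition III.4

The component sets are again a segment and a unit ball. Under the mixture, let $I$ index the copies of $z$ and $J$ the other points. With probability at least $1/2$, we have $|I|,|J|\ge n/4$.

Put $t=(16\sqrt n)^{-1/(2-\alpha)}$. Apply Lemma B.2 at $f^*=0$, with
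$$b=t\sqrt{|I|},\qquad H=t^\alpha\|u_J\|,\qquad\omega=t^\alpha\sqrt{|J|}.$$
Here $\omega\to\infty$ because $\alpha<1$. Condition (ii) follows from the definition of $\mathcal F_\alpha$. Condition (i) holds with $f(z)=t$ and $c_i=t^\alpha/\sqrt{|J|}$, since $nt^2\le\omega/8$. The conditional risk is at least $64^{-1/\alpha}nt^2/4$. ∎

## Appendix C. Proofs for Norm-Constrained Hyperplanes

### A. Proof of Theorem IV.1(a)

If $K=-K$, the function $\theta\mapsto\mathbb E\,\mathrm{dist}(\theta+u,K)^2$ is convex and even. The supremum in (1) is therefore attained at $\theta=0$ for every design. Applying (2) at $f^*=0$ gives
$$\mathsf G_n(\mathcal D_j)\le2\sqrt{\bar{\mathsf L}_n(\mathcal D_j)}\le2\sqrt\rho.$$
By (4), $\bar{\mathsf L}_n(\tilde{\mathcal D})\le4\sqrt\rho$, which suffices when $n\gamma\ge1$. When $n\gamma<1$, fix $f^*$ and apply Lemma B.1 with $\ell(S)$ equal to the conditional risk at $f^*$. ∎

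### B. Proof of Theorem IV.1(b)

Assume $\gamma\le1/2$ as before. Let $r=\sqrt{n\rho}/4$, and let $U$ be uniform on $\{re_3,\dots,re_d\}$. A repetition among at most $n$ draws from $U$ has probability at most $1/(16n)$. It therefore contributes at most $1/16$ to $\mathbb E\,\mathsf L(S)$. We work outside this event.

If both components equal $U$, then $K_S=rB$. The argument for the term $\rho$ in Appendix B gives the lower bound $\rho$. For the other term, we may therefore assume $\gamma>0$ and $r\sqrt{n/2}\ge16$.

Put $\nu=\max\{1,n\gamma\}$ and $h^2=r\sqrt{n/2}/(16\nu)$. For a large $R$, define
$$z_1=Re_1+he_2,\qquad z_2=Re_1-he_2,\qquad\mathcal D_j=(1-\tfrac\gamma2)U+\tfrac\gamma2\delta_{z_j},$$
and give the two components equal weights.

*The components.* If $z_j$ is not observed, the risk is at most $4r^2$. Otherwise $K_S$ is isometric to an ellipsoid
$$\{(At,rv):t^2+\|v\|^2\le1\},\qquad A\ge R.$$
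Let $(t^*,v^*)$ and $(\hat t,\hat v)$ be the true and fitted parameters. Let $e=A(\hat t-t^*)$ be the error along the first axis, and let $u_0$ be the noise along that axis.

Let $v'$ be the point nearest to $\hat v$ in the ball of radius $\sqrt{1-(t^*)^2}$. Then
$$\|v'-\hat v\|\le|\hat t^2-(t^*)^2|^{1/2}\le\sqrt{2|e|/R}.$$
Both the residual and the estimation error have norm at most $\|u\|$. The variational inequality for the projection, tested at $(At^*,rv')$, therefore gives
$$e^2\le u_0e+r\sqrt{2/R}\,\|u\|^{3/2}.$$
Hence $e^2\le u_0^2+2r\sqrt{2/R}\,\|u\|^{3/2}$. For large $R$ we get $\mathbb Ee^2\le9/8$, uniformly in the true parameter. The other coordinates contribute at most $4r^2$. Since $n\rho\ge2$,
$$n\mathsf L_n(\mathcal D_j)\le\tfrac98+4r^2+\tfrac1{16}\le n\rho.$$

*The mixture.* By Lemma B.3, with probability $\gtrsim\kappa$ the counts satisfy (12) and no draw from $U$ is repeated. Let $I$ index the copies of $z_1,z_2$, let $J$ index the other points, and put $N=\min\{N_1,N_2\}$.

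Take $w^*=e_2$, and put $\tau=1-w_2$. The errors of a feasible $w$ at $z_1$ and $z_2$ are $Rw_1-h\tau$ and $Rw_1+h\tau$. Its error vector $v$ therefore satisfies
$$\|v_I\|^2\ge2Nh^2\tau^2,\qquad\|v_J\|\le r\sqrt{2\tau}.$$
So condition (ii) of Lemma B.2 holds for the set of error vectors, with
$$\alpha=\tfrac12,\qquad b^2=\tfrac12Nh^2,\qquad H=r\|u_J\|,\qquad\omega=r\sqrt{|J|}\ge16.$$
For (i), take $w=(r\sqrt{|J|})^{-1}\sum_{i\in J}\pm x_i$. This gives $c_i=r/\sqrt{|J|}\le1$ and $\|v^0\|^2\le2\nu h^2\le\omega/8$.

The conditional risk at $w^*$ is thus $\gtrsim Nh^2\gtrsim n\sqrt\rho$. Since $w^*$ does not depend on the design, $\bar{\mathsf L}_n(\tilde{\mathcal D})\gtrsim\kappa\sqrt\rho$. ∎
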